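\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,mathtools,mathrsfs,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Characterization of Tensorizable $f$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $f$-divergence \emph{tensorizes} if its value on a pair of product measures is a function of its values on the two pairs of factors, whenever the latter are finite. Cruz, Calmon and Yu proved that this happens exactly for the nonnegative combinations of the Kullback-Leibler divergence and its reverse, and for the power divergences. We give a short, self-contained proof of their theorem under the same hypotheses: $f$ is convex with $f(1)=0$, and the composition rule is arbitrary. One lemma of linear algebra, used twice, and an averaging argument show that $f$ is smooth and that $x^2f''(x)$ is either affine or a multiple of a power of $x$. Integrating twice gives the classification, and the formula for the composition rule follows from it.
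\end{abstract}

\section{Introduction}
Many arguments in information theory and statistics compare two models for a collection of independent observations. Each of Csisz\'ar's $f$-divergences \cite{Csiszar} offers a way to make this comparison, but the calculation is much easier if there is a function $\tau_f$ with
\[
D_f(P_1\otimes P_2\Vert Q_1\otimes Q_2)=\tau_f\bigl(D_f(P_1\Vert Q_1),D_f(P_2\Vert Q_2)\bigr).
\]
The Kullback-Leibler (KL) divergence, the $\chi^2$-divergence and the squared Hellinger distance all have such a rule. Rules of this kind are behind Kakutani's theorem on infinite products \cite{Kakutani} and the composition of R\'enyi differential privacy \cite{Mironov}. Cruz, Diaz and Calmon \cite{CDC} studied which $f$-divergences have one, and Cruz, Calmon and Yu \cite{CCY} found the complete list.

\subsection{Contributions and Methods}
The contribution of this paper is a simpler proof of the main theorem of \cite{CCY}:
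\begin{center}
\fbox{\parbox{0.85\linewidth}{For convex $f$ with $f(1)=0$, the divergence $D_f$ tensorizes if and only if it is a power divergence or has the form $A\,D_{\mathrm{KL}}(P\Vert Q)+B\,D_{\mathrm{KL}}(Q\Vert P)$ with $A,B\ge0$.}}
\end{center}
The ``if'' part is a direct calculation. The ``only if'' part takes three steps.
\begin{enumerate}
\item \emph{Linearity.} If one expectation determines another over all finitely supported mean-one distributions, then the two integrands are linearly related (Lemma~\ref{lem:linear}). Hence averaging the dilates $x\mapsto f(xy)$ over any such distribution of $y$ gives an element of $\operatorname{span}\{1,x,f\}$.
\item \emph{Smoothness.} This span is finite-dimensional, and so it contains local averages of $f$ over intervals. It follows that $f$ is infinitely differentiable (Lemma~\ref{lem:smooth}).
\item \emph{A dichotomy.} Let $w=x^2f''$ and $z=x^2w''$. A second use of Lemma~\ref{lem:linear} gives $w(1)z(xy)=w(x)z(y)$. If $z$ vanishes identically, then $w$ is affine, which is the KL case. If not, then $w$ is a multiple of a power of $x$ (Lemma~\ref{lem:dichotomy}).
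\end{enumerate}

\subsection{Related Work}
\paragraph{The original proof}
The classification in \cite{CDC} assumes a polynomial composition rule and some regularity of $f$. Both assumptions are removed in \cite{CCY}, which contains the only earlier proof at this generality that we know of. That proof first determines $\tau_f$ and then restricts the symmetrized divergence to two-point distributions. It uses dyadic estimates to construct a limit, called the local characteristic, and to prove uniqueness for a quadratic functional equation. It then excludes an oscillatory family, computes the kernel of a linear operator in three regimes, and rules out mixtures of $x^\alpha$ and $x^{1-\alpha}$. We keep its opening idea, that linearity under mixtures constrains tensorization \cite[Lemmas 13 and 14]{CCY}, but draw from it a conclusion about $f$ itself. None of the later steps is then needed, and we use no result of \cite{CCY}.

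\paragraph{Characterizations under smoothness assumptions}
P.~Gorban \cite{Gorban} obtained the same two families for smooth $f$, assuming that a smooth monotone function of $D_f$ is additive; see also \cite{GGJ}. He reduces the additive case to Cauchy's equation by differentiation. In the general case, he differentiates until he reaches a second-order Euler equation and then eliminates its extraneous solutions. Our third step shares the idea of differentiating away the unknown terms, but produces no extraneous solutions. For entropies of the form $-\sum_i f(p_i)$, Petersen \cite{Petersen} and Enciso and Tempesta \cite{ET} showed under regularity assumptions that a composition rule singles out the Tsallis family. The older theory, in which the rule is prescribed, is treated in \cite{ESS}.

\paragraph{Origins of the tools}
Lemma~\ref{lem:linear} is a case of the affine uniqueness of expected utility, in the form familiar from Harsanyi's aggregation theorem \cite{Harsanyi}. Gaining derivatives by integration, as in Lemma~\ref{lem:smooth}, is a standard device for functional equations \cite{Aczel}. Automatic smoothness is also classical for finite-dimensional translation-invariant spaces of continuous functions \cite{AK}. We include proofs of both lemmas.

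\section{Preliminaries}
In all that follows, $f:(0,\infty)\to\mathbb{R}$ is convex, hence continuous, and $f(1)=0$. We set $f(0)\coloneqq\lim_{x\to0^+}f(x)$ and $f'(\infty)\coloneqq\lim_{x\to\infty}f(x)/x$, either of which may be $+\infty$. Logarithms are natural, and $0\cdot\infty=0$. The next two definitions agree with those of \cite{CCY}.

\begin{definition}[$f$-divergence]
If the probability measures $P$ and $Q$ have densities $p$ and $q$ with respect to a $\sigma$-finite measure $\lambda$, then
\begin{equation}\label{eq:Df}
D_f(P\Vert Q)\coloneqq\int_{p>0,\,q>0}q\,f\Bigl(\frac pq\Bigr)\,d\lambda+f(0)\,Q(p=0)+f'(\infty)\,P(q=0).
\end{equation}
The set of finite values taken by $D_f$ is denoted by $\mathcal{R}(D_f)$.
\end{definition}

\begin{definition}[Tensorization]
The divergence $D_f$ \emph{tensorizes} if some function $\tau_f:\mathcal{R}(D_f)^2\to\mathcal{R}(D_f)$, its \emph{tensorization base}, satisfies
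\begin{equation}\label{eq:tensor}
D_f(P_1\otimes P_2\Vert Q_1\otimes Q_2)=\tau_f\bigl(D_f(P_1\Vert Q_1),D_f(P_2\Vert Q_2)\bigr)
\end{equation}
for all pairs $(P_1,Q_1)$ and $(P_2,Q_2)$ of finite divergence, on any two measurable spaces.
\end{definition}

For a smooth function $u$ on $(0,\infty)$, let
\[
(\Lambda u)(x)\coloneqq x^2u''(x).
\]
We use two properties of this operator. Its kernel consists of the affine functions. It also commutes with dilations: for each $y>0$, it maps $x\mapsto u(xy)$ to $x\mapsto(\Lambda u)(xy)$. Table~\ref{tab:div} records its action on the generators that appear in the classification.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Divergence} & $f(x)$ & $(\Lambda f)(x)$\\
\midrule
KL divergence $D_{\mathrm{KL}}(P\Vert Q)$ & $x\log x$ & $x$\\
Reverse KL divergence $D_{\mathrm{KL}}(Q\Vert P)$ & $-\log x$ & $1$\\
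Power divergence, $\gamma\alpha(\alpha-1)>0$ & $(x^\alpha-1)/\gamma$ & $\alpha(\alpha-1)x^\alpha/\gamma$\\
\bottomrule
\end{tabular}
\caption{The generators in the classification and their images under $\Lambda$.}
\label{tab:div}
\end{table}

\section{Linear Structure of Tensorization}\label{sec:linear}
This section replaces \eqref{eq:tensor} with a linear condition on $f$ in which $\tau_f$ does not appear. We need only strictly positive distributions on finite alphabets, which we describe by the laws of their likelihood ratios.

\begin{definition}
Let $\mathscr{M}$ be the set of finitely supported probability measures on $(0,\infty)$ with mean one. For a function $u:(0,\infty)\to\mathbb{R}$, a finitely supported signed measure $\sigma$ on $(0,\infty)$, and $\nu\in\mathscr{M}$, write
\[
\langle\sigma,u\rangle\coloneqq\int u\,d\sigma,\qquad (T_\nu u)(x)\coloneqq\int u(xy)\,d\nu(y).
\]
Both integrals are finite sums.
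\end{definition}

Each $\mu\in\mathscr{M}$ defines two probability measures on its support, $Q=\mu$ and $P(\{x\})=x\,\mu(\{x\})$, for which $D_f(P\Vert Q)=\langle\mu,f\rangle$. Likelihood ratios multiply under products. Therefore, if $D_f$ tensorizes, then
\begin{equation}\label{eq:finite}
\langle\mu,T_\nu f\rangle=\tau_f\bigl(\langle\mu,f\rangle,\langle\nu,f\rangle\bigr),\qquad\mu,\nu\in\mathscr{M}.
\end{equation}
For fixed $\nu$, this says that one expectation under $\mu$ is a function of another. The next lemma describes when that can happen.

\begin{lemma}\label{lem:linear}
Let $u,v:(0,\infty)\to\mathbb{R}$. If $\langle\mu,v\rangle$ depends only on $\langle\mu,u\rangle$ as $\mu$ ranges over $\mathscr{M}$, then $v\in\operatorname{span}\{1,x,u\}$. In particular, if $\langle\mu,v\rangle=0$ for all $\mu\in\mathscr{M}$, then $v$ is affine.
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be a finitely supported signed measure with $\langle\sigma,1\rangle=\langle\sigma,x\rangle=\langle\sigma,u\rangle=0$. Choose $\mu\in\mathscr{M}$ whose support contains that of $\sigma$. To do so, put a small mass at each point of the support of $\sigma$, and put the remaining mass at the point near $1$ that makes the mean one. For small $\epsilon>0$, the measure $\mu+\epsilon\sigma$ lies in $\mathscr{M}$ and gives $u$ the same expectation as $\mu$ does. By hypothesis it also gives $v$ the same expectation, so $\langle\sigma,v\rangle=0$.

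Thus the linear functional $\langle\cdot,v\rangle$ vanishes on the common kernel of $\langle\cdot,1\rangle$, $\langle\cdot,x\rangle$ and $\langle\cdot,u\rangle$, and is therefore a linear combination of them. Evaluating at point masses proves the first claim. The second follows by taking $u=0$.
\end{IEEEproof}

Applying Lemma~\ref{lem:linear} to \eqref{eq:finite}, with $u=f$ and $v=T_\nu f$, we find that tensorization implies
\begin{equation}\label{eq:span}
T_\nu f\in V\coloneqq\operatorname{span}\{1,x,f\},\qquad\nu\in\mathscr{M}.
\end{equation}

\section{Smoothness of Tensorizable $f$-divergences}
We next show that \eqref{eq:span} may be differentiated. Recall that a finite-dimensional space of functions is closed under pointwise limits, because the coordinates in any basis are linear combinations of finitely many point evaluations.

\begin{lemma}\label{lem:smooth}
If $D_f$ tensorizes, then $f\in C^\infty(0,\infty)$.
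\end{lemma}
\begin{IEEEproof}
For $0<\epsilon<1$, define
\[
f_\epsilon(x)\coloneqq\frac1{2\epsilon}\int_{1-\epsilon}^{1+\epsilon}f(xy)\,dy=\frac1{2\epsilon x}\int_{(1-\epsilon)x}^{(1+\epsilon)x}f(t)\,dt.
\]
Let $\nu_n\in\mathscr{M}$ be uniform on the midpoints of $n$ equal subintervals of $[1-\epsilon,1+\epsilon]$. The Riemann sums $T_{\nu_n}f$ converge pointwise to $f_\epsilon$, so $f_\epsilon\in V$ by \eqref{eq:span}.

Suppose that $f\in C^k$, as is true for $k=0$. The second integral shows that every $f_\epsilon$ lies in the finite-dimensional space $V\cap C^{k+1}$. Since $f_\epsilon\to f$ pointwise as $\epsilon\to0$, so does $f$. The lemma follows by induction.
\end{IEEEproof}

\section{Characterization of Tensorizable $f$-divergences}\label{sec:main}
We now apply $\Lambda$ twice, once in each of the variables $x$ and $y$. Each application removes an affine term left by Lemma~\ref{lem:linear}.

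\begin{lemma}\label{lem:dichotomy}
If $D_f$ tensorizes, then $w\coloneqq\Lambda f$ is either affine or of the form $Cx^\alpha$ with $C\ne0$ and $\alpha\in\mathbb{R}\setminus\{0,1\}$.
\end{lemma}
\begin{IEEEproof}
Let $\nu\in\mathscr{M}$. By \eqref{eq:span}, $T_\nu f-c_\nu f$ is affine for some constant $c_\nu$. Applying $\Lambda$, which Lemma~\ref{lem:smooth} allows, gives $T_\nu w=c_\nu w$. Hence, for every $x>0$,
\[
\int\bigl[w(1)\,w(xy)-w(x)\,w(y)\bigr]\,d\nu(y)=w(1)\,c_\nu w(x)-w(x)\,c_\nu w(1)=0.
\]
Since $\nu$ is arbitrary, Lemma~\ref{lem:linear} shows that the integrand is affine in $y$. Applying $\Lambda$ in the variable $y$ and writing $z\coloneqq\Lambda w$, we obtain
\begin{equation}\label{eq:key}
w(1)\,z(xy)=w(x)\,z(y),\qquad x,y>0.
\end{equation}

Suppose that $w$ is not affine. Then neither $w$ nor $z$ vanishes identically, so \eqref{eq:key} forces $w(1)\neq0$. Setting $y=1$ shows that $z$ is a multiple of $w$, necessarily a nonzero one. Thus \eqref{eq:key} becomes
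\[
w(1)\,w(xy)=w(x)\,w(y).
\]
Differentiating in $y$ at $y=1$ gives $xw'(x)=\alpha w(x)$ with $\alpha=w'(1)/w(1)$. Therefore $w(x)=w(1)x^\alpha$, and $\alpha\notin\{0,1\}$ because $w$ is not affine.
\end{IEEEproof}

It remains to integrate.

\begin{theorem}[Cruz, Calmon and Yu]\label{thm:main}
Let $f:(0,\infty)\to\mathbb{R}$ be convex with $f(1)=0$. Then $D_f$ tensorizes if and only if, for some $E\in\mathbb{R}$, either
\begin{equation}\label{eq:KL}
f(x)=Ax\log x-B\log x+E(x-1)\quad\text{with }A,B\ge0,
\end{equation}
or
\begin{equation}\label{eq:power}
f(x)=\frac{x^\alpha-1}{\gamma}+E(x-1)\quad\text{with }\alpha,\gamma\in\mathbb{R},\ \gamma\alpha(\alpha-1)>0.
\end{equation}
The tensorization base is then
\begin{equation}\label{eq:base}
\tau_f(d_1,d_2)=d_1+d_2+\gamma\,d_1d_2,
\end{equation}
where $\gamma=0$ in case \eqref{eq:KL}.
\end{theorem}
\begin{IEEEproof}
Suppose that $D_f$ tensorizes. The function $w=\Lambda f$ is nonnegative by convexity. Since $f(1)=0$, it determines $f$ up to a multiple of $x-1$. We compare the two cases of Lemma~\ref{lem:dichotomy} with Table~\ref{tab:div}. If $w(x)=Ax+B$, then $A,B\geq0$ and \eqref{eq:KL} holds. If $w(x)=Cx^\alpha$ with $C\neq0$ and $\alpha\notin\{0,1\}$, then $C>0$ and \eqref{eq:power} holds with $\gamma=\alpha(\alpha-1)/C$.

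Conversely, both families satisfy \eqref{eq:tensor} with the base \eqref{eq:base}. Appendix~\ref{app:converse} gives this standard calculation, including the boundary terms in \eqref{eq:Df}.
\end{IEEEproof}

The statement in \cite[Theorem 30]{CCY} expresses the constants through two invariants. One is the \emph{tensorization parameter}, the number $\gamma$ in \eqref{eq:base}. The other is the \emph{local characteristic}
\[
\ell\coloneqq\lim_{r\to0^+}\frac{g(r)}{r^2},\qquad g(r)\coloneqq\frac{f(e^{-r})+e^{-r}f(e^r)}{1+e^{-r}}.
\]
We recover that form of the theorem, together with the existence of the limit.

\begin{corollary}
If $D_f$ tensorizes, then $\ell$ exists and equals $f''(1)/2\in[0,\infty)$. If $\ell=0$, then $f(x)=E(x-1)$ for some $E\in\mathbb{R}$. If $\ell>0$, then the tensorization parameter $\gamma$ is unique. In that case, \eqref{eq:KL} holds with $A+B=2\ell$ when $\gamma=0$, and \eqref{eq:power} holds with $\alpha(\alpha-1)=2\gamma\ell$ when $\gamma\neq0$.
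\end{corollary}
\begin{IEEEproof}
We have $g(r)=\langle\mu_r,f\rangle$, where $\mu_r\in\mathscr{M}$ is supported on $\{e^{-r},e^r\}$ and has variance $(1-e^{-r})(e^r-1)=r^2+O(r^4)$. Taylor expansion of $f$ at $1$ gives $g(r)=f''(1)r^2/2+O(r^3)$. Now $f''(1)=A+B$ in \eqref{eq:KL}, and $f''(1)=\alpha(\alpha-1)/\gamma>0$ in \eqref{eq:power}. So $\ell=0$ occurs only in \eqref{eq:KL} with $A=B=0$. If $\ell>0$, then $d=g(r)$ is a positive element of $\mathcal{R}(D_f)$ for small $r$. The value $\tau_f(d,d)$ is fixed by \eqref{eq:tensor}, and it determines $\gamma$. The remaining claims follow from Theorem~\ref{thm:main} and the two formulas for $f''(1)$.
\end{IEEEproof}

\section{Conclusion}
We have derived the classification of \cite{CCY} from the single identity \eqref{eq:key}, whose two kinds of solutions are the two families of tensorizable $f$-divergences. The form of the composition rule and the existence of the local characteristic, which are steps in the original proof, are consequences here.

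Convexity enters the necessity argument only through the continuity of $f$ and the signs of the constants. The same argument therefore shows that any continuous $f$ with $f(1)=0$ that satisfies \eqref{eq:finite} for some function $\tau_f$ has the form \eqref{eq:KL} or \eqref{eq:power}, without the sign restrictions.

\appendices
\section{Tensorization of the KL and Power Divergences}\label{app:converse}
By \eqref{eq:Df}, $D_f$ is additive and positively homogeneous in $f$, and the term $E(x-1)$ contributes zero. We may thus take $E=0$. Let $(P_1,Q_1)$ and $(P_2,Q_2)$ have finite divergences $d_1$ and $d_2$.

In case \eqref{eq:KL}, $D_f(P\Vert Q)=A\,D_{\mathrm{KL}}(P\Vert Q)+B\,D_{\mathrm{KL}}(Q\Vert P)$. If $A>0$, then $P_i\ll Q_i$ and $\log(p_i/q_i)$ is $P_i$-integrable, with integral $D_{\mathrm{KL}}(P_i\Vert Q_i)$. The log-likelihood ratio of the product pair is the sum of these two functions, so the first term is additive. The second term is handled by exchanging $P$ and $Q$. The product pair therefore has divergence $d_1+d_2$.

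In case \eqref{eq:power}, $f'(\infty)$ equals $+\infty$ if $\alpha>1$ and $0$ otherwise, while $f(0)$ equals $+\infty$ if $\alpha<0$ and $-1/\gamma$ otherwise. A pair of finite divergence therefore satisfies
\begin{equation}\label{eq:ac}
P\ll Q\ \text{ if }\alpha>1,\qquad Q\ll P\ \text{ if }\alpha<0.
\end{equation}
For any pair satisfying \eqref{eq:ac}, the two boundary terms in \eqref{eq:Df} sum to $-Q(p=0)/\gamma$, and hence
\[
1+\gamma D_f(P\Vert Q)=\int_{p>0,\,q>0}p^\alpha q^{1-\alpha}\,d\lambda.
\]
Condition \eqref{eq:ac} passes to products, and the integral factors by Tonelli's theorem. The divergence $d$ of the product pair thus satisfies $1+\gamma d=(1+\gamma d_1)(1+\gamma d_2)$, which is \eqref{eq:base}.

In both cases, $\tau_f(d_1,d_2)$ is the finite divergence of a pair, so it lies in $\mathcal{R}(D_f)$.

\section{On Restricted Classes of Measurable Spaces}
The necessity proof uses tensorization only through \eqref{eq:finite}. It therefore also covers the setting of \cite[Appendix B]{CCY}, where \eqref{eq:tensor} is required only within a class of measurable spaces that is closed under products and has a nontrivial member.

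Indeed, let $\Omega$ be a member with a measurable subset $G\notin\{\emptyset,\Omega\}$, and pick $a\in G$ and $b\notin G$. The $2^n$ points of $\{a,b\}^n$ lie in distinct cells of a finite measurable partition of $\Omega^n$. By placing masses at these points for large $n$, we can realize any pair of distributions on a finite alphabet within the class. This changes neither the divergence of a pair nor that of a product of two pairs. Hence \eqref{eq:finite} holds, and Theorem~\ref{thm:main} is valid for the class.

\begin{thebibliography}{99}
\bibitem{Csiszar} I.~Csisz\'ar, ``Information-type measures of difference of probability distributions and indirect observations,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, pp.~299--318, 1967.

\bibitem{Kakutani} S.~Kakutani, ``On equivalence of infinite product measures,'' \emph{Ann. of Math.}, vol.~49, no.~1, pp.~214--224, 1948.

\bibitem{Mironov} I.~Mironov, ``R\'enyi differential privacy,'' in \emph{Proc. 30th IEEE Computer Security Foundations Symposium}, 2017, pp.~263--275.

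\bibitem{CDC} R.~Cruz, M.~Diaz, and F.~P. Calmon, ``Tensorization of $f$-divergences,'' in \emph{Proc. IEEE International Symposium on Information Theory}, 2025, pp.~1--6.

\bibitem{CCY} R.~Cruz, F.~P. Calmon, and Q.~Yu, ``A complete characterization of tensorizable $f$-divergences,'' arXiv:2608.28556, 2026.

\bibitem{Gorban} P.~Gorban, ``Monotonically equivalent entropies and solution of additivity equation,'' \emph{Physica A}, vol.~328, pp.~380--390, 2003; arXiv:cond-mat/0304131.

\bibitem{GGJ} A.~N. Gorban, P.~A. Gorban, and G.~Judge, ``Entropy: The Markov ordering approach,'' \emph{Entropy}, vol.~12, no.~5, pp.~1145--1193, 2010; arXiv:1003.1377.

\bibitem{Petersen} H.~D. Petersen, ``Composability in a certain family of entropies,'' arXiv:0705.0739, 2007.

\bibitem{ET} A.~Enciso and P.~Tempesta, ``Uniqueness and characterization theorems for generalized entropies,'' arXiv:1702.01336, 2017.

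\bibitem{ESS} B.~Ebanks, P.~Sahoo, and W.~Sander, \emph{Characterizations of Information Measures}. World Scientific, 1998.

\bibitem{Harsanyi} J.~C. Harsanyi, ``Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility,'' \emph{J. Political Economy}, vol.~63, no.~4, pp.~309--321, 1955.

\bibitem{Aczel} J.~Acz\'el, \emph{Lectures on Functional Equations and Their Applications}. Academic Press, 1966.

\bibitem{AK} P.~M. Anselone and J.~Korevaar, ``Translation invariant subspaces of finite dimension,'' \emph{Proc. Amer. Math. Soc.}, vol.~15, pp.~747--752, 1964.
\end{thebibliography}

\end{document}
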